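\documentclass[letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}

\title[Sharp Universality of Simple Cycle Reservoirs]{Sharp Universality of Simple Cycle Reservoirs with Arbitrary Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

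\begin{document}

\begin{abstract}
A Simple Cycle Reservoir (SCR) is a linear recurrent network whose units form a ring with one common weight and whose input weights are all $\pm1$. Fong, Li and Ti\v{n}o proved that every contractive linear reservoir system can be approximated by a real SCR. Their SCR is built from the system being approximated, and the size bound in their construction grows at least linearly in $1/\epsilon$. In reservoir computing, however, the reservoir is chosen before the task is known.

We determine, up to a subexponential factor, the worst-case approximation error of every SCR in terms of one integer, the depth $K$ of its sign pattern, which is found by a rank computation. With cycle weight $c$, the error over all systems with coupling norm at most $\lambda$ is $\max\{c,\lambda\}^{K+O(\sqrt K\log K)}$, and the exponent $1/2$ in the correction term is optimal. Hence a sequence of SCRs is universal exactly when its depths tend to infinity. For scalar inputs, every non-periodic sign sequence qualifies. For $m$ inputs, the least number of units that guarantees accuracy $\epsilon$ is $m\log(1/\epsilon)/\log(1/\lambda)+O_\lambda(m)$. One explicit SCR attains this size for all targets at once, and almost all sign patterns attain it to leading order. Neither tuning the SCR to the target nor using a nonlinear reservoir improves the worst-case leading term.
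\end{abstract}

\maketitle

\section{Introduction}

In Reservoir Computing, an input stream drives a fixed dynamical system, and only a static readout of the state is fitted to the task. Linear dynamics with polynomial readouts are already enough to approximate every time-invariant fading memory filter \cite{BC85,GO18}.

Simple Cycle Reservoirs (SCRs) were proposed by Rodan and Ti\v{n}o \cite{RT11} as a design with almost no free parameters. The units form a ring with one common weight, and the input weights differ only by signs, which follow a preassigned aperiodic pattern. Li, Fong and Ti\v{n}o \cite{LFT24} proved that SCRs with input weights $\pm1,\pm i$ approximate every contractive linear reservoir system. In \cite[Theorem 12]{FLT25} the same authors achieved this with weights $\pm1$, which is the strongest universality theorem for SCRs known to us. Both proofs dilate the target system and then move its spectrum to roots of unity. As a result, the size and the signs of the SCR depend on the target. For a target with $n$ units and a Lipschitz readout, the size bound for an intermediate cycle \cite[Remark 8]{FLT25} is already at least of order $n/\epsilon$. These theorems leave open which preassigned sign patterns are universal and how many units are needed.

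We answer both questions. To each sign pattern we attach an integer, its depth, and we prove upper and lower bounds on the approximation error in terms of the depth that agree up to a subexponential factor (Theorem~\ref{thm.main}). The bounds apply to every cycle weight and every number of inputs, and they do not involve the dimension of the target. They give a necessary and sufficient condition for universality (Corollary~\ref{cor.criterion}). For scalar inputs with signs read from one infinite sequence, this condition is aperiodicity (Corollary~\ref{cor.aperiodic}). We also find the optimal reservoir size up to an additive term independent of the accuracy (Corollary~\ref{cor.size}).

Our proofs recover past inputs from the reservoir state, an idea with a long history. For scalar input, Rodan and Ti\v{n}o \cite{RT11} computed the memory capacity of an SCR by inverting the circulant matrix of its signs, which they assumed to be invertible; see also \cite{VALT20}. Memory capacity was tied to the rank of the controllability matrix in \cite{Jae02,GGO20}. Orvieto et al.\ \cite{ODG24} used input recovery to prove universality of diagonal linear recurrences on sequences of fixed finite length.

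On infinite streams a rank condition does not by itself give accurate recovery. Controllability matrices can be very badly conditioned \cite{BGO24}, and inverting them amplifies the contribution of the remote past. Indeed, our main theorem is false for cycles with general real input weights (Remark~\ref{rmk.real}). The new point is that weights $\pm1$ exclude this behaviour: once a few columns are dropped, every controllability matrix of an SCR with independent columns has a left inverse of subexponential norm (Lemma~\ref{lm.key}).

We close with three results on optimality, whose proofs are in the appendix. They concern lower bounds on the size, random sign patterns, and the correction term in the main theorem.

\section{The setup}

We use the framework of \cite{LFT24,FLT25}. Norms without a subscript are Euclidean norms and the associated operator norms. An \textbf{input stream} is a sequence $u=\{\bu_t\}_{t\le0}$ in $\R^m$ with $\norm{\bu_t}\le1$, and $\cU$ is the set of input streams with the product topology. Any other uniform bound on the inputs reduces to this one by rescaling.

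\begin{definition}
A \textbf{linear reservoir system} of dimensions $(n,m,d)$ is a triple $R=(W,V,h)$, where $W\in\R^{n\times n}$ satisfies $\norm W<1$, $V\in\R^{n\times m}$, and the \textbf{readout} $h:\R^n\to\R^d$ is continuous. Its states and outputs are
\[
\bx_t=W\bx_{t-1}+V\bu_t=\sum_{k\ge0}W^kV\bu_{t-k},\qquad \by_t=h(\bx_t).
\]
Two systems are \textbf{$\epsilon$-close} if their outputs satisfy $\norm{\by_t-\by'_t}<\epsilon$ for all $u\in\cU$ and all $t$.
\end{definition}

Let $P$ be the cyclic shift of $\R^N$, so that $P\be_i=\be_{i+1}$ with indices modulo $N$. Every full-cycle permutation takes this form after the units are relabelled.

\begin{definition}
A \textbf{Simple Cycle Reservoir (SCR)} with $N$ units is a system $(cP,S,h')$ with \textbf{cycle weight} $c\in(0,1)$ and \textbf{sign pattern} $S\in\{-1,1\}^{N\times m}$. We write $(cP,S)$ when the readout is not specified, and we denote the states by $\bx'_t$.
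\end{definition}

As in \cite{FLT25}, we approximate a target $(W,V,h)$ using a readout $h'(\bx)=h(A\bx)$, that is, $h$ \textbf{with linearly transformed domain}. Our lower bounds hold for all readouts.

\begin{definition}
For $\lambda\in(0,1)$, let $\cR_\lambda$ be the class of systems $(W,V,h)$ with $m$ inputs and arbitrary $n,d$ such that $\norm W\le\lambda$, $\norm V\le1$ and $h$ is $1$-Lipschitz. The \textbf{worst-case error} of $(cP,S)$ is
\[
\cE_\lambda(c,S):=\sup_{(W,V,h)\in\cR_\lambda}\ \inf_{A\in\R^{n\times N}}\ \sup_{u\in\cU,\ t\le 0}\ \norm{h(\bx_t)-h(A\bx'_t)}.
\]
\end{definition}

An important member of $\cR_\lambda$ is the \textbf{delay line of length $L$}. Its coupling is $\lambda$ times the block shift, its readout is the identity, and its state is $(\bu_t,\lambda\bu_{t-1},\dots,\lambda^L\bu_{t-L})$.

\begin{definition}
The \textbf{depth} $K(S)$ of a sign pattern $S$ is the largest $L\ge0$ for which the columns of
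\[
\cC_L:=\begin{bmatrix}S&PS&\cdots&P^{L-1}S\end{bmatrix}\in\{-1,1\}^{N\times mL}
\]
are linearly independent.
\end{definition}

In control theory, $K(S)$ is called the smallest controllability index of $(P,S)$. Clearly $K(S)\le N/m$. For a polynomial $p(z)=\sum_kp_kz^k$ with coefficients $p_k\in\R^m$, put
\[
\Lambda p:=\sum_kP^kSp_k,\qquad\text{so that}\qquad\Lambda(zp)=P\Lambda p.
\]
The matrix of $\Lambda$ on polynomials of degree less than $L$ is $\cC_L$. We call a nonzero $f$ with $\Lambda f=0$ a \textbf{relation}. Thus $K(S)$ is the least degree of a relation.

\section{Universality of a Fixed Sign Pattern}

We start with a pattern for which past inputs can be read off directly. Each of the $m$ input channels receives its own arc of the cycle. Let $N=mK\ge3$, let $\mathbf1\in\R^N$ be the all-ones vector, and put
\begin{equation}\label{eq.pattern}
\bv:=\mathbf1-2\be_0,\qquad S_*:=\begin{bmatrix}\bv&P^K\bv&\cdots&P^{(m-1)K}\bv\end{bmatrix}.
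\end{equation}
For $m=1$, the decoding in the next proof is the circulant inversion of \cite{RT11}.

\begin{theorem}\label{thm.explicit}
Let $0<c\le\lambda<1$. For every system $(W,V,h)$ with $m$ inputs and $\norm W\le\lambda$, there is a matrix $A$ such that the states of $(cP,S_*)$ satisfy
\[
\norm{\bx_t-A\bx'_t}\le\frac{2\lambda^K}{1-\lambda}\norm V\qquad\text{for all $u\in\cU$ and all $t$.}
\]
In particular $\cE_\lambda(c,S_*)\le2\lambda^{N/m}/(1-\lambda)$. If $c=\lambda$, then also $\norm A\le\sqrt K\norm V$.
\end{theorem}

\begin{proof}
The symmetric matrix $C=\mathbf1\mathbf1^\top-2I$ has eigenvalues $N-2$ and $-2$, so $\norm{C^{-1}}\le1$. Number the input channels $0,\dots,m-1$. Since $P^i\bv=C\be_i$,
\[
C^{-1}\bx'_t=\sum_{l\ge0}\sum_{j=0}^{m-1}c^l\,(\bu_{t-l})_j\,\be_{l+jK}.
\]
For $0\le k<K$, let $Q_k\bx\in\R^m$ consist of the coordinates $k,k+K,\dots,k+(m-1)K$ of $c^{-k}C^{-1}\bx$. Only the lags $l=k+qK$ contribute to these coordinates. With $\Pi$ the cyclic shift of $\R^m$, we obtain
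\[
Q_k\bx'_t=\sum_{q\ge0}c^{qK}\Pi^q\bu_{t-k-qK},\qquad\text{hence}\qquad
\norm{Q_k\bx'_t-\bu_{t-k}}\le\frac{\lambda^K}{1-\lambda^K}.
\]
Set $A=\sum_{k<K}W^kVQ_k$. Then
\[
\norm{\bx_t-A\bx'_t}\le\norm V\Big(\frac{\lambda^K}{1-\lambda^K}\sum_{k<K}\lambda^k+\sum_{k\ge K}\lambda^k\Big)=\frac{2\lambda^K}{1-\lambda}\norm V.
\]
The vectors $c^kQ_k\bx$ partition the coordinates of $C^{-1}\bx$. For $c=\lambda$, the Cauchy--Schwarz inequality therefore gives $\norm{A\bx}\le\sqrt K\norm V\norm{C^{-1}\bx}$.
\end{proof}

A continuous readout is uniformly continuous on bounded sets. Taking $c=\lambda=\norm W$ and $K$ large thus recovers \cite[Theorem 12]{FLT25}, now with signs that do not depend on the target.

\section{Input Recovery under Arbitrary Sign Patterns}

We next remove all structure from the signs. Let $S$ be any sign pattern of depth $K\ge m$, let $c\in(0,1)$, and put
\begin{equation}\label{eq.delta}
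D:=mK,\qquad J:=\lceil\sqrt D\,\rceil,\qquad\Delta:=\frac{4\sqrt D}{1-c}\log\frac{4D}{1-c}.
\end{equation}
Note that $m\le\sqrt D\le J\le K$ and $J-1<\sqrt D$. Splitting $\Delta$ as $\Delta/4+3\Delta/4$, and using $\Delta/4\ge\sqrt D$ and $\log(1/c)\ge1-c$, we get
\begin{equation}\label{eq.absorb}
c^{-\Delta}\ge c^{-\sqrt D}\,\frac{(4D)^{3\sqrt D}}{1-c}.
\end{equation}

The next lemma rests on the fact that a nonzero integer determinant has modulus at least one, as do the classical rationality theorems for power series with integer coefficients \cite{Pol28}. Used through Cramer's rule, this fact gives a left inverse of $\cC_K$ of norm $\exp(O(D\log D))$. That bound is useless here, because the remote past is damped only by $c^K$. We gain from the cyclic symmetry. If $\Lambda p$ is small, then so are $\Lambda(zp),\dots,\Lambda(z^{J-1}p)$, and we place all $J$ of these vectors in the same determinant.

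\begin{lemma}\label{lm.key}
Let $\Gamma:=2\sqrt{2D}\,(4D)^{\sqrt D}$. Every polynomial $p$ of degree at most $K-J$ with coefficients in $\R^m$ satisfies
\[
\max_k\norm{p_k}_\infty\le\Gamma\norm{\Lambda p}_\infty.
\]
\end{lemma}

\begin{proof}
Let $p\ne0$. Its degree is less than $K$, so $\Lambda p\ne0$, and we may assume $\norm{\Lambda p}_\infty=1$. Fix one of the $m$ components of $p$ and call it $q$. Let $\alpha=|q(\zeta)|$ be the maximum of $|q|$ on the unit circle. The coefficients of $q$ are bounded by $\alpha$, so it suffices to prove $\alpha\le\Gamma$.

Consider the points
\[
\zeta_j=\zeta\exp\Big(i\,\frac{j-(J+1)/2}{KJ}\Big),\qquad j=1,\dots,J.
\]
They lie within angle $1/(2K)$ of $\zeta$. By Bernstein's inequality $|q'|\le K\alpha$ on the circle, so $|q(\zeta_j)|\ge\alpha/2$. Since $2\sin(x/2)\ge0.95x$ on $[0,1]$, and
\[
(j-1)!\,(J-j)!\ge\frac{(J-1)!}{2^{J-1}}\ge\Big(\frac J{2e}\Big)^{J-1},
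\]
we have for each $j$
\begin{equation}\label{eq.vandermonde}
\prod_{j'\ne j}|\zeta_j-\zeta_{j'}|\ge\Big(\frac{0.95}{KJ}\cdot\frac J{2e}\Big)^{J-1}\ge(6K)^{-(J-1)}.
\end{equation}

Identify polynomials of degree less than $K$ with their coefficient vectors in $\R^D$, and define three matrices.
\begin{enumerate}
\item $B$ is an invertible $D\times D$ matrix formed by rows of $\cC_K$. Its entries are $\pm1$, so $|\det B|\ge1$.
\item $X$ is the $D\times J$ matrix with columns $p,zp,\dots,z^{J-1}p$. Every entry of $BX$ is an entry of some $P^l\Lambda p$, so it has modulus at most $1$.
\item $E$ is the $J\times D$ matrix that evaluates the chosen component at $\zeta_1,\dots,\zeta_J$. Its entries have modulus $0$ or $1$.
\end{enumerate}
The matrix $EX=[q(\zeta_j)\zeta_j^{\,l}]_{j,l}$ is a Vandermonde matrix with rescaled rows. By \eqref{eq.vandermonde},
\[
|\det EX|\ge(\alpha/2)^J(6K)^{-J(J-1)/2}.
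\]
On the other hand, the Schur complement formula and Hadamard's inequality give
\[
|\det EX|\le|\det B|\,|\det EX|=\left|\det\begin{bmatrix}B&BX\\E&0\end{bmatrix}\right|\le(D+J)^{(D+J)/2}.
\]
Take $J$-th roots and use $D+J\le2D$, $D/J\le\sqrt D$ and $J-1\le\sqrt D$. This yields
\[
\alpha\le2(6K)^{\sqrt D/2}(2D)^{(\sqrt D+1)/2}\le2\sqrt{2D}\,(12D^2)^{\sqrt D/2}\le\Gamma.\qedhere
\]
\end{proof}

The constant $\Gamma$ does not depend on the number of units $N$. Duality now turns the lemma into a decoder.

\begin{theorem}\label{thm.recovery}
There are matrices $Q_k\in\R^{m\times N}$, $k\ge0$, which vanish for $k>K-\Delta$, such that the states of $(cP,S)$ satisfy
\[
\norm{Q_k\bx'_t-\bu_{t-k}}\le\min\{1,c^{K-\Delta-k}\}\qquad\text{for all $u\in\cU$ and all $t$.}
\]
\end{theorem}

\begin{proof}
For $k>K-\Delta$ the choice $Q_k=0$ works. Otherwise the integer $K-k$ is at least $\Delta\ge\sqrt D$, so $k\le K-J$.

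Consider the subspace $\{\Lambda p:\deg p\le K-J\}$ of $(\R^N,\norm\cdot_\infty)$. By Lemma~\ref{lm.key}, each coordinate of the map $\Lambda p\mapsto p_k$ is a well-defined linear functional of norm at most $\Gamma$ on this subspace. Extend these functionals to $\R^N$ by the Hahn--Banach theorem. We obtain $A_k\in\R^{m\times N}$ whose rows have $\ell^1$-norm at most $\Gamma$, with $A_kP^kS=I$ and $A_kP^lS=0$ for all other $0\le l\le K-J$. For any $l$ and $\norm\bu\le1$,
\[
\norm{A_kP^lS\bu}\le\sqrt m\,\Gamma\norm{S\bu}_\infty\le m\Gamma\le(4D)^{\sqrt D+3/2}\le(4D)^{3\sqrt D}.
\]
Put $Q_k=c^{-k}A_k$. By \eqref{eq.absorb},
\begin{align*}
\norm{Q_k\bx'_t-\bu_{t-k}}&=\Big\lVert\sum_{l>K-J}c^{l-k}A_kP^lS\bu_{t-l}\Big\rVert\\
&\le\frac{(4D)^{3\sqrt D}}{1-c}\,c^{K-(J-1)-k}\le c^{K-\Delta-k}.\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rmk.real}
The theorem fails for real input weights, even for weights exponentially close to $\pm1$. Let $m=2$ and $N=2K\ge4$, take $\bv$ from \eqref{eq.pattern}, and use the input matrix $V'=[\,\bv\quad\bv+c^KP^K\bv\,]$. The matrix $[\,V'\ PV'\ \cdots\ P^{K-1}V'\,]$ is invertible, so the depth is as large as possible. However, the stream with $\bu_0=(1,-1)^\top/\sqrt2$, $\bu_{-K}=(1,0)^\top/\sqrt2$ and all other terms zero produces $\bx'_0=0$. So does its negative. No readout can therefore recover even the current input with error less than $1$.
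\end{remark}

\section{From Input Recovery to Universality}

For the main theorem we also need to know what an SCR forgets. Call $u\in\cU$ \textbf{invisible} to a linear reservoir if its state satisfies $\bx'_0(u)=0$. The reservoir then gives the same output on $u$ and $-u$, whatever its readout is. If the target has the identity readout, the error on one of these two streams is at least $\norm{\bx_0(u)}$. For every relation $f$, a suitable multiple of the sequence $\bu_{-k}=c^{-k}f_k$ is an invisible stream.

\begin{lemma}\label{lm.invisible}
Let $(cP,S)$ have depth $K$.
\begin{enumerate}
\item For every $L\ge K$ there is an invisible stream with $\norm{\bu_{-L}}=1$.
\item If $K\ge m$, there is an invisible stream with $\norm{\bu_0}\ge c^{K+\Delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be a relation of degree $K$, and let $k_0\le K$ maximize $c^{-k}\norm{f_k}$. The sequence attached to the relation $z^{L-k_0}f$ has its largest term at lag $L$. Normalizing it proves (1).

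For (2) we use the pigeonhole argument of Siegel's lemma. Put $L=K+J\le2K$. The relations $f,zf,\dots,z^{J-1}f$ are independent and have degree less than $L$. Hence the row space of $\cC_L$ is spanned by at most $mL-J$ of its rows. Let $H=\lfloor(mL)^{mL/J}\rfloor$. Each row takes at most $mLH+1\le mL(H+1)$ values on $\{0,\dots,H\}^{mL}$, and
\[
\big(mL(H+1)\big)^{mL-J}<(H+1)^{mL}.
\]
So two distinct vectors of $\{0,\dots,H\}^{mL}$ have the same image under $\cC_L$. Their difference is a relation $g$ of degree less than $L$ with integer entries bounded by $H$. Since $P$ is invertible, we may divide $g$ by a power of $z$ and assume $g_0\ne0$. Then $\norm{g_0}\ge1$.

Define $\bu_{-k}=c^{L-1-k}g_k/(\sqrt mH)$ for $k<L$, and $\bu_{-k}=0$ otherwise. This stream lies in $\cU$ and is invisible. From $mL\le2D$ and $mL/J=D/J+m\le2\sqrt D$ we get $\sqrt mH\le(4D)^{3\sqrt D}$. By \eqref{eq.absorb},
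\[
\norm{\bu_0}\ge c^{K+\sqrt D}(4D)^{-3\sqrt D}\ge c^{K+\Delta}.\qedhere
\]
\end{proof}

We can now state the main result. Whereas \cite[Theorem 12]{FLT25} provides one SCR for each target, here the SCR is arbitrary and is fixed first.

\begin{theorem}\label{thm.main}
Let $(cP,S)$ be any SCR with $m$ inputs and depth $K\ge m$. Let $\lambda\in(0,1)$, put $\rho=\max\{c,\lambda\}$, and let $\Delta$ be as in \eqref{eq.delta}. For every system $(W,V,h)$ with $m$ inputs and $\norm W\le\lambda$, there is a matrix $A$ such that
\[
\norm{\bx_t-A\bx'_t}\le\Big(K+\frac1{1-\rho}\Big)\rho^{K-\Delta}\norm V\qquad\text{for all $u\in\cU$ and all $t$.}
\]
Moreover,
\[
\rho^{K+\Delta}\le\cE_\lambda(c,S)\le\Big(K+\frac1{1-\rho}\Big)\rho^{K-\Delta},
\]
and the lower bound remains true if the SCR may use arbitrary readouts. In particular, for fixed $m,c,\lambda$ and $K\to\infty$,
\[
\cE_\lambda(c,S)=\rho^{K+O(\sqrt K\log K)},
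\]
uniformly over all sizes $N$ and all sign patterns of depth $K$.
\end{theorem}

\begin{proof}
Take $Q_k$ from Theorem~\ref{thm.recovery} and let $A=\sum_kW^kVQ_k$, a finite sum. With $T=K-\Delta\le K-1$,
\[
\norm{\bx_t-A\bx'_t}\le\norm V\sum_{k\ge0}\lambda^k\min\{1,c^{T-k}\}.
\]
There are at most $K$ terms with $k\le T$, and each is at most $\rho^T$. The remaining terms add up to at most $\rho^T/(1-\rho)$. This proves both upper bounds.

For the lower bound, take the delay line of length $K$ as the target. Its state satisfies $\norm{\bx_0}\ge\max\{\lambda^K\norm{\bu_{-K}},\norm{\bu_0}\}$. The two streams of Lemma~\ref{lm.invisible} show that every readout has error at least $\max\{\lambda^K,c^{K+\Delta}\}\ge\rho^{K+\Delta}$.
\end{proof}

On uniformly bounded inputs, a causal time-invariant \textbf{fading memory filter} is a map $\by_t=\mathcal F(\dots,\bu_{t-1},\bu_t)$ with $\mathcal F:\cU\to\R^d$ continuous. (The weighted norms of \cite{BC85,GO18} induce the product topology on $\cU$.)

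\begin{corollary}\label{cor.criterion}
Fix $c\in(0,1)$, and let $S_1,S_2,\dots$ be sign patterns of any sizes with $m$ columns. The following are equivalent.
\begin{enumerate}
\item $K(S_\nu)\to\infty$.
\item For every system $R=(W,V,h)$ with $m$ inputs, every $\epsilon>0$ and all large $\nu$, there is a matrix $A$ such that $(cP,S_\nu,h\circ A)$ is $\epsilon$-close to $R$.
\item For every fading memory filter, every $\epsilon>0$ and all large $\nu$, the SCR $(cP,S_\nu)$ with some polynomial readout approximates the filter uniformly within $\epsilon$.
\end{enumerate}
In this case we call the sequence \textbf{universal}. The degree of the readout in (3) can be bounded in terms of the filter and $\epsilon$ alone.
\end{corollary}

\begin{proof}
Assume (1). By Theorem~\ref{thm.main}, the state error tends to zero. The states of $R$ lie in a ball, and $h$ is uniformly continuous on a larger ball. This gives (2).

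Assume (2). The space $\cU$ is compact, so by the Stone--Weierstrass theorem $\mathcal F$ is within $\epsilon/2$ of a polynomial in $\bu_0,\dots,\bu_{-L}$ for some $L$. This polynomial is the output of a delay line equipped with a polynomial readout $h$. Apply (2) to that system with accuracy $\epsilon/2$. Since $\deg(h\circ A)\le\deg h$, we obtain (3) and the claim on the degree.

If (1) fails, there is an $L$ with $K(S_\nu)\le L$ for infinitely many $\nu$. By Lemma~\ref{lm.invisible}(1), each of these reservoirs has error at least $1$ on the filter $\by_t=\bu_{t-L}$. So (3) fails.
\end{proof}

The design of \cite{RT11} reads the signs from an aperiodic sequence. Aperiodicity plays no role in \cite{LFT24,FLT25}, where the signs are derived from the target. For preassigned signs it is exactly the right condition.

\begin{corollary}\label{cor.aperiodic}
Let $m=1$ and $c\in(0,1)$. Let $s_0,s_1,\dots$ be an infinite sequence of signs, and put $S_N=(s_0,\dots,s_{N-1})^\top$. The sequence $(S_N)$ is universal if and only if there is no $p\ge1$ with $s_{i+p}=s_i$ for all $i\ge0$. In particular, the binary digits of any irrational number, read as signs, give a universal sequence.
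\end{corollary}

\begin{proof}
If $(s_i)$ has period $p$, then $z^p-1$ is a relation whenever $p$ divides $N$. So the depths do not tend to infinity.

Conversely, suppose $K(S_N)\le L$ for infinitely many $N$. For such an $N$ there is a relation $f$ of degree at most $L$ with $f_0\ne0$. The $N$-periodic extension $\tilde s$ of $S_N$ satisfies $\sum_kf_k\tilde s_{i-k}=0$ for all $i$. Each term of $\tilde s$ is therefore a fixed function of the $L$ preceding terms. There are only $2^L$ sign words of length $L$, so $\tilde s$ eventually has a period $p\le2^L$. Being $N$-periodic, it has period $p$ throughout. Some $p$ occurs for infinitely many $N$, and this $p$ is a period of $(s_i)$.
\end{proof}

\section{Optimality of the Bounds}

\subsection{The least number of units}

The pattern $S_*$ achieves an error of order $\lambda^{N/m}$. The first part of the next theorem shows that no continuous reservoir with $N$ units, linear or not, has a better worst-case order. The second part addresses the setting of \cite{FLT25}, where the target is fixed and the SCR may be tuned to it.

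\begin{theorem}\label{thm.lower}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item Let $\Xi:\cU\to\R^N$ be continuous and let $g$ be any function on $\R^N$. The delay line of length $\lfloor N/m\rfloor$ satisfies
\[
\sup_{u\in\cU}\norm{\bx_0(u)-g(\Xi(u))}\ge\lambda^{\lfloor N/m\rfloor}.
\]
\item Let $R_*\in\cR_\lambda$ be the system with $2m$ units given by
\[
W=\begin{bmatrix}\lambda I_m&0\\0&0\end{bmatrix},\qquad V=\frac1{\sqrt2}\begin{bmatrix}I_m\\I_m\end{bmatrix},\qquad h=\mathrm{id}.
\]
If a system $(cP,V',h')$ with $c\in(0,1)$ and $V'\in\R^{N\times m}$ is $\epsilon$-close to $R_*$, then $\epsilon>\lambda^{N/m}/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf.lower}.
\end{proof}

\begin{corollary}\label{cor.size}
For $\epsilon\in(0,1)$, let $N(\epsilon)$ be the least $N$ such that every system in $\cR_\lambda$ is $\epsilon$-close to some SCR with at most $N$ units. Then
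\[
m\,\frac{\log\frac1{3\epsilon}}{\log\frac1\lambda}<N(\epsilon)\le m\,\frac{\log\frac2{(1-\lambda)\epsilon}}{\log\frac1\lambda}+3m.
\]
The upper bound holds with one reservoir $(\lambda P,S_*)$ for the whole class, the readout being $h$ with linearly transformed domain.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm.lower}(2). For the upper bound, apply Theorem~\ref{thm.explicit} with the least $K\ge3$ such that $2\lambda^K/(1-\lambda)<\epsilon$.
\end{proof}

For example, take $m=1$ and $\lambda=0.9$, as in the experiments of \cite{FLT25}, and let $\epsilon=10^{-6}$. One SCR with $160$ units serves all of $\cR_\lambda$, whatever the dimension of the target. The target $R_*$ requires at least $121$ units.

\subsection{Typical and exceptional sign patterns}

The leading term in Corollary~\ref{cor.size} needs no special design, because nearly all patterns have nearly maximal depth.

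\begin{theorem}\label{thm.random}
Fix $m$, and draw $S$ uniformly from $\{-1,1\}^{N\times m}$. With probability tending to $1$ as $N\to\infty$,
\[
K(S)\ge\Big\lfloor\frac{N-2\log_2N}m\Big\rfloor.
\]
On this event $\cE_\lambda(c,S)=\max\{c,\lambda\}^{N/m+O(\sqrt N\log N)}$ for all fixed $c,\lambda\in(0,1)$.
\end{theorem}

\begin{proof}
The depth bound is proved in Appendix~\ref{pf.random}. The rest follows from Theorem~\ref{thm.main} and $K(S)\le N/m$.
\end{proof}

Theorem~\ref{thm.explicit} has no correction term in the exponent. For general patterns a correction is unavoidable, and $\sqrt K$ cannot be replaced by a smaller power of $K$ in Theorem~\ref{thm.main}.

\begin{theorem}\label{thm.correction}
Let $m=1$, $\lambda\in(0,1)$ and $\eta\in(0,1/2)$. There are sign patterns $S$ of arbitrarily large depth $K$ such that
\[
\cE_\lambda(\lambda,S)\ge\lambda^K\exp\big(K^{1/2-\eta}\big).
\]
\end{theorem}

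\begin{proof}
See Appendix~\ref{pf.correction}.
\end{proof}

\section{Conclusion}

Universality of real SCRs does not require the reservoir to be adapted to the target. For any fixed cycle weight, the depth of the sign pattern decides whether universality holds, and it determines the exponential rate of approximation. The restriction to weights $\pm1$ is what makes this rank criterion valid. In the worst case over $\cR_\lambda$, the restriction also costs little. With $N=mK$ units, the error of the explicit pattern is within a factor $2/(1-\lambda)$ of that of the best continuous reservoir of the same size.

Our lower bounds concern the worst case, and particular targets may admit smaller SCRs. The constants in $\Delta$ have not been optimized, so Theorem~\ref{thm.main}, unlike Theorem~\ref{thm.explicit}, is informative only at large depth. The exact order of the largest correction, which lies between $K^{1/2-o(1)}$ and $\sqrt K\log K$, remains open.

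\section{Appendix: proofs of results}

\subsection{Proof of Theorem \ref{thm.lower}}\label{pf.lower}

\begin{proof}
(1) This is the antipodal argument for continuous widths \cite{DHM89}. Let $L=\lfloor N/m\rfloor$. The streams supported on the lags $0,\dots,L$ with $\sum_k\norm{\bu_{-k}}^2=1$ form a sphere of dimension $m(L+1)-1\ge N$ in $\cU$. By the Borsuk--Ulam theorem, one of them satisfies $\Xi(u)=\Xi(-u)$. The delay line has the outputs $\pm\bx_0(u)$ on $\pm u$, and $\norm{\bx_0(u)}\ge\lambda^L$. So one of the two errors is at least $\lambda^L$.

(2) We produce an invisible stream by all-pass completion, a standard device in linear systems theory; see for instance \cite{Glo84}. If $V'=0$, every stream is invisible and $\epsilon>1$. Otherwise restrict the dynamics to the span of the columns of all $P^kV'$, and let $r$ be its dimension. On this invariant subspace the Gramian $\sum_k(cP)^kV'V'^\top(cP^\top)^k$ is positive definite. Choose coordinates in which it is the identity. The dynamic and input couplings become $F\in\R^{r\times r}$ and $G\in\R^{r\times m}$ with
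\[
\sum_{k\ge0}F^kGG^\top(F^\top)^k=I,\qquad\text{hence}\qquad FF^\top+GG^\top=I.
\]
Complete the orthonormal rows of $[\,F\ \ G\,]$ to an orthogonal matrix
\[
O=\begin{bmatrix}F&G\\F_1&G_1\end{bmatrix}\in\R^{(r+m)\times(r+m)}.
\]
For a unit vector $\ba\in\R^m$, let $\bu_0=G_1^\top\ba$ and $\bu_{-k}=G^\top(F^\top)^{k-1}F_1^\top\ba$ for $k\ge1$. All blocks of $O$ are contractions, so $u\in\cU$. The stream is invisible, because
\[
\sum_{k\ge0}F^kG\bu_{-k}=(GG_1^\top+FF_1^\top)\ba=0.
\]
For $0\le w<1$ we have $\sum_kw^k\bu_{-k}=\Theta(w)\ba$, where
\[
\Theta(w):=G_1^\top+wG^\top(I-wF^\top)^{-1}F_1^\top.
\]
The state of $R_*$ is therefore $\bx_0=2^{-1/2}(\Theta(\lambda)\ba,\Theta(0)\ba)$.

It remains to choose $\ba$. Orthogonality of $O$ gives
\[
O\begin{bmatrix}wF^\top-I&F_1^\top\\wG^\top&G_1^\top\end{bmatrix}=\begin{bmatrix}wI-F&0\\-F_1&I\end{bmatrix}.
\]
In the second factor on the left, the Schur complement of the upper left block is $\Theta(w)$. Taking determinants, we find
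\[
|\det\Theta(w)|=\prod_\alpha\frac{|w-\alpha|}{|1-w\alpha|},
\]
where $\alpha$ runs over the eigenvalues of $F$. These form a subset of the $N$ distinct roots of $\alpha^N=c^N$. Every such root gives a factor less than $1$. Inserting the missing factors yields
\[
|\det\Theta(w)|\ge\frac{|w^N-c^N|}{1-w^Nc^N}\ge|w^N-c^N|.
\]
For $w=0$ or for $w=\lambda$, the right side is at least $\lambda^N/2$. For that $w$ we have $\norm{\Theta(w)}\ge|\det\Theta(w)|^{1/m}\ge\lambda^{N/m}/2$. Choosing $\ba$ to attain this norm gives $\epsilon>\norm{\bx_0}\ge\lambda^{N/m}/(2\sqrt2)>\lambda^{N/m}/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.random}}\label{pf.random}

Identify $\R^N$ with $\R[z]/(z^N-1)$, so that $P$ is multiplication by $z$. The columns of $S$ become polynomials $s_1,\dots,s_m$. If $f$ has components $f^{(1)},\dots,f^{(m)}$, then $\Lambda f=\sum_jf^{(j)}s_j$. For $m=1$ and $s=s_1$, the monic relation of least degree is
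\begin{equation}\label{eq.minimal}
\Phi(z)=\prod_{\omega^N=1,\ s(\omega)\ne0}(z-\omega).
\end{equation}
Since $s$ has integer coefficients, $\Phi$ is a product of distinct cyclotomic polynomials $\Phi_\ell$. Below, $\varphi$ and $\mu$ are the Euler and M\"obius functions.

\begin{proof}
Let $m=1$, and let $\omega$ be an $N$-th root of unity of order $\ell$. The numbers $1,\omega,\dots,\omega^{\varphi(\ell)-1}$ are linearly independent over $\mathbb Q$. Once the other signs are fixed, at most one choice of the first $\varphi(\ell)$ signs gives $s(\omega)=0$. By \eqref{eq.minimal}, the expectation of $N-K(S)$ is at most $\sum_{\ell\ge1}\varphi(\ell)2^{-\varphi(\ell)}$. This sum is finite because $\varphi(\ell)\ge\sqrt{\ell/2}$. Markov's inequality proves the claim.

For $m\ge2$ we count modulo $2$, as is done for random quasi-cyclic codes \cite{CPW69}. Write $s_j=\sigma-2b_j$, where $\sigma=1+z+\dots+z^{N-1}$ and the $b_j$ have independent uniform coefficients in $\{0,1\}$. Let $L=\lfloor(N-2\log_2N)/m\rfloor$ and suppose $K(S)<L$. Then there is a relation $f$ of degree less than $L$ with integer entries that are not all even. We have $2\sum_jf^{(j)}b_j=\big(\sum_jf^{(j)}(1)\big)\sigma$, so all coefficients of $\sum_jf^{(j)}b_j$ are equal. The reduction $\bar f\ne0$ of $f$ modulo $2$ thus satisfies
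\begin{equation}\label{eq.modtwo}
\sum_j\bar f^{(j)}b_j\in\{0,\sigma\}\qquad\text{in }\mathbb F_2[z]/(z^N-1).
\end{equation}

Now fix any $\bar f\ne0$ of degree less than $L$. Let $g$ be the greatest common divisor of its components and $z^N-1$, and let $\gamma=\deg g<L$. The sum in \eqref{eq.modtwo} is uniformly distributed on the ideal generated by $g$, which has $2^{N-\gamma}$ elements. So \eqref{eq.modtwo} has probability at most $2^{1+\gamma-N}$. For each $\gamma$ there are at most $2^\gamma$ choices of $g$, and then at most $2^{m(L-\gamma)}$ choices of $\bar f$. Since $m\ge2$, the probability that $K(S)<L$ is at most
\[
\sum_{\gamma=0}^{L-1}2^\gamma\,2^{m(L-\gamma)}\,2^{1+\gamma-N}\le2L\,2^{mL-N}\le\frac1N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.correction}}\label{pf.correction}

We construct a pattern whose relation \eqref{eq.minimal} is much larger on the unit circle than on the circle of radius $\lambda$. Its minus signs lie on a union of disjoint arithmetic progressions, obtained by the construction of Erd\H{o}s and Szemer\'edi \cite{ES68}; see also \cite{Cro03}.

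\begin{proof}
Fix an integer $r\ge2$ with $r/(2r+1)>1/2-\eta$, and let $q$ be a large integer. Implied constants may depend on $r$ and $\lambda$. Label the first $rq+1$ primes greater than $q$ as $p_0$ and $p_{i,a}$, where $1\le i\le r$ and $1\le a\le q$. By Chebyshev's estimate they are all $O(q\log q)$. Let $N$ be their product.

For $\ba\in\{1,\dots,q\}^r$ put $\ell_\ba=\prod_ip_{i,a_i}$. Let $I_\ba\subset\Z/N\Z$ be the residue class modulo $p_0\ell_\ba$ defined by
\[
j\equiv a_1\ (\mathrm{mod}\ p_0),\qquad j\equiv a_{i+1}\ (\mathrm{mod}\ p_{i,a_i})\ \text{ for }i<r,\qquad j\equiv0\ (\mathrm{mod}\ p_{r,a_r}).
\]
An element of $I_\ba$ determines $a_1,a_2,\dots,a_r$ in turn, so these classes are disjoint. Let $S$ be $-1$ on their union and $+1$ elsewhere.

For an $N$-th root of unity $\omega\ne1$ we have $s(\omega)=-2\sum_\ba\sum_{j\in I_\ba}\omega^j$. The inner sum is nonzero exactly when the order of $\omega$ divides $p_0\ell_\ba$. Each of the orders $\ell_\ba$ and $p_0\ell_\ba$ divides just one modulus, so it occurs in \eqref{eq.minimal}. Let $\mathcal L$ be the set of the other orders that occur. Each of them divides a modulus and contains at most $r-1$ of the primes $p_{i,a}$. Hence $|\mathcal L|=O(q^{r-1})$. Using $\Phi_{\ell_\ba}(z)\Phi_{p_0\ell_\ba}(z)=\Phi_{\ell_\ba}(z^{p_0})$, we obtain
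\[
\Phi(z)=\prod_\ba\Phi_{\ell_\ba}(z^{p_0})\prod_{\ell\in\mathcal L}\Phi_\ell(z).
\]
The depth $K=\deg\Phi$ satisfies
\begin{equation}\label{eq.degree}
q^r\le K\le\sum_\ba p_0\ell_\ba=O\big(q^{2r+1}(\log q)^{r+1}\big).
\end{equation}

We first bound $\Phi$ on $|z|=\lambda$. If $\ell$ is squarefree with at most $r$ prime factors and $|z|<1$, then
\[
|\Phi_\ell(z)|=\prod_{b\mid\ell}|1-z^b|^{\mu(\ell/b)}\le(1-|z|)^{-2^r}.
\]
Since $p_0>q$, it follows that $\log|\Phi(z)|\le O(q^r\lambda^q)+O(q^{r-1})=O(q^{r-1})$ on $|z|=\lambda$. Write $\Phi(z)=\sum_k\phi_kz^k$. All roots lie on the unit circle, so $|\phi_k|=|\phi_{K-k}|$. Cauchy's estimate gives
\begin{equation}\label{eq.beta}
\beta:=\max_k\lambda^{K-k}|\phi_k|\le\exp\big(O(q^{r-1})\big).
\end{equation}

Next consider $\psi(\theta)=\log|\Phi(e^{i\theta})|$. This function has mean zero. For $k\ge1$, its $k$-th Fourier coefficient has modulus $|\sum_\omega\omega^k|/(2k)$, where the sum is over the roots of $\Phi$. Take $k=p_0$. The roots of each factor $\Phi_{\ell_\ba}(z^{p_0})$ contribute $p_0\mu(\ell_\ba)=(-1)^rp_0$ to the sum. Each $\ell\in\mathcal L$ is squarefree and contributes a Ramanujan sum of modulus $\varphi(\gcd(\ell,p_0))\le p_0$. As $\psi$ has mean zero,
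\begin{equation}\label{eq.peak}
\max_\theta\psi(\theta)\ge\frac12\int_0^{2\pi}|\psi|\,\frac{d\theta}{2\pi}\ge\frac12|\hat\psi(p_0)|\ge\frac{q^r}4-O(q^{r-1}).
\end{equation}

Let $\theta$ attain this maximum. As the target, take $\lambda$ times the rotation of $\R^2\cong\mathbb C$ by $\theta$, with $V=(1,0)^\top$ and the identity readout. The stream $\bu_{-k}=\lambda^{K-k}\phi_k/\beta$ lies in $\cU$ and is invisible to $(\lambda P,S)$. The target state is $\bx_0=\lambda^K\Phi(e^{i\theta})/\beta$. By \eqref{eq.beta} and \eqref{eq.peak},
\[
\cE_\lambda(\lambda,S)\ge\lambda^K\exp\big(q^r/4-O(q^{r-1})\big).
\]
Finally, \eqref{eq.degree} and the choice of $r$ give $K\to\infty$ and $K^{1/2-\eta}=o(q^r)$ as $q\to\infty$.
\end{proof}

\end{document}
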